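# Identifiability of Differential-Algebraic Systems with Generic Constitutive Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physical models usually combine exact linear balance equations with nonlinear constitutive laws. A basic question about such differential-algebraic equations (DAEs) is which model structures and sensors allow the states and parameters to be recovered. This paper answers the question for generic laws, that is, for almost every independent polynomial perturbation, of sufficiently high degree, of given analytic laws, and along almost every solution observed for a short time. The balance equations and sensors may have arbitrary constant coefficients, the index is arbitrary, and unknown inputs and time-varying parameters are allowed. A counting test, which runs in deterministic polynomial time on rational data, places each variable in exactly one of three classes: globally identifiable; locally identifiable, but globally ambiguous on an open set of laws and solutions; or unidentifiable. When no law is confined to constant signals, local and global identifiability of constant parameters coincide, a known parameter drift changes no verdict, and an unknown drift can only weaken a verdict.

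## 1 Introduction

Circuits, reactors and mechanical networks are built from two kinds of equations. Conservation laws and kinematic relations are often linear, and their coefficients are exact. Reaction rates, friction curves and device characteristics are nonlinear, and they seldom satisfy special identities. Keeping both kinds leads to a DAE, whose index may be high and whose variables are mostly unmeasured.

Montanari, Lamoline, Bereza and Gonçalves [1] gave a rank condition for the identifiability of nonlinear DAEs. It is a sufficient condition for local identifiability, evaluated at a given state of a given model. Their paper ends with open questions, two of which motivate this work. Which model structures and measurements guarantee identifiability? Does time dependence of the parameters help or hinder it?

For one fixed rational model, differential elimination decides global identifiability [2, 3, 4]. For rational ordinary differential equations (ODEs), local identifiability has a randomized polynomial-time test [5]. These methods do not give conditions on the model structure. Such conditions go back to Lin [6] for linear systems. Murota's mixed matrices [7] extend them to linear descriptor systems with both exact and generic coefficients.

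The closest nonlinear results concern networks without algebraic constraints. Joly [8] proved that, in a generic ODE network, a cell reachable from all others distinguishes trajectories, except possibly in cells where they are constant. Angulo, Aparicio and Moog [9] gave graph conditions for local structural observability. Vanelli and Hendrickx [10] characterized generic local identifiability of edge weights in discrete-time networks. In fault diagnosis, observability of DAEs is commonly assessed from the Dulmage–Mendelsohn decomposition of an incidence graph [11, 12]. That graph cannot detect cancellations in the balance equations.

This paper gives necessary and sufficient conditions for both local and global identifiability when the linear equations are arbitrary and the nonlinear laws are generic (Section 3.1). The conditions compare the number of laws in a set with two dimensions computed from the linear equations. They need no derivative of a law, no simulation and no bound on the index. A preliminary reduction makes them applicable to every model structure of this kind (Section 2). For models in which no law is confined to constant signals, we derive a graph criterion, a sensor count and a comparison of constant and drifting parameters (Section 3.2). Section 4 gives examples. The results concern almost every choice of laws, so they do not certify one particular law.

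Several ingredients are borrowed. The division into exact and generic equations is Murota's [7]. Perturbing a law at two points independently is the method of generic observability theory [8, 13, 14], and the use of polynomial perturbations follows [15]. The choice of differentiation orders adapts the algorithm of Pantelides [16]; see also [17, 18]. The count "dimension minus number of generic relations" also appears as a predimension in the model theory of generic functions [19].

**Notation.** The symbol $s$ stands for $d/dt$. For a real subspace $V$ of an $\mathbb R[s]$-module, $\langle V\rangle$ is the submodule it generates, $V^*$ is its dual, and
$$V^{[k]}=V+sV+\dots+s^kV .$$
For a family of subspaces, $V_I=\sum_{i\in I}V_i$. The $k$-jet of a function at a point is the list of its derivatives of orders $0,\dots,k$. A null set is a set of Lebesgue measure zero in a manifold.

## 2 Descriptor Systems with Constitutive Laws

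Consider the descriptor system
$$E\dot x=Ax, \tag{1a}$$
$$w_i=f_i(v_i),\qquad i=1,\dots,m, \tag{1b}$$
$$y=Cx, \tag{1c}$$
where $x\in\mathbb R^n$ and $E,A,C$ are constant, possibly rectangular, matrices. The scalar $w_i$ and the components of the vector $v_i$ are given linear forms in $x$. We call (1b) the *laws*. Taking $w_i=0$ gives an implicit law.

The vector $x$ collects all states, algebraic variables, inputs and parameters. A constant parameter has a row $\dot\theta=0$ in (1a), whereas a freely varying parameter has none. Known inputs are listed among the outputs. Every analytic DAE takes the form (1) once its derivatives and nonlinear terms are given names. Solutions are $C^\infty$ functions defined near a time $t_0$.

The laws are known functions of the form
$$f_i=f_i^0+p_i,\qquad \deg p_i\le D, \tag{2}$$
where $f_i^0$ is any real analytic function on an open set $\Omega_i$, $p_i$ is a polynomial, and $D\ge 5n+1$ is fixed. The vector $\alpha$ lists the coefficients of all the $p_i$. The matrices and linear forms in (1) are never perturbed.

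### 2.1 Normal form

The linear equations define the *signal module* $M$, the quotient of $\mathbb R[s]^{1\times n}$ by the rows of $sE-A$. An element $h\in M$ assigns the function $h[x]=h(d/dt)\,x$ to each solution of (1a). We use the following subspaces of $M$:

- $W_0$ is the image of the constant rows;
- $Y$ is the submodule generated by the rows of $C$;
- $U_i\subseteq W_0$ is spanned by the components of $v_i$, and $V_i=U_i+\mathbb Rw_i$.

For subspaces $V$ and $N$, put $\dim(V\mid N)=\dim_{\mathbb R}(V+N)/N$. If $N$ is a submodule, let $\operatorname{rk}(V\mid N)$ be the largest number of elements of $V$ that are $\mathbb R[s]$-independent in $M/N$. We omit $N$ when it is zero. Informally, once the signals in $N$ are known, $\dim$ counts the values in $V$ left free at one instant, and $\operatorname{rk}$ counts the functions of time left free.

Law $i$ is *static* if $sV_i=0$, and *dynamic* otherwise.

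**Definition 1.** System (1) is *normal* if (1a) has a solution with $v_i(t_0)\in\Omega_i$ for all $i$, and

- (N1) $\operatorname{rk}V_I\ge|I|$ for every set $I$ of dynamic laws;
- (N2) $\dim sV_I>|I|$ for every nonempty set $I$ of dynamic laws;
- (N3) $\dim V_I\ge|I|$ for every set $I$ of static laws.

For example, the law $w=f(\theta)$ with $\dot\theta=0$ violates (N2) until its consequence $\dot w=0$ is written into (1a). Such a repair is always available.

**Proposition 1 (Reduction to normal form).** *One can append to (1a) the equations $\dot v_i=0$, $\dot w_i=0$ for some of the laws so that, for almost every $\alpha$, the solutions are unchanged. The resulting system either is normal or has no solution for almost every $\alpha$. If the matrices and linear forms in (1) are rational, the appended equations can be found in deterministic polynomial time.*

*Proof.* See the Appendix. ∎

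### 2.2 Consistent data

To speak of almost every solution, we must account for hidden constraints. Let the system be normal and set $\sigma=2n$. Start with $\mu_i=0$ for static laws and $\mu_i=\sigma$ for dynamic laws, and put
$$W=W_0^{[\sigma]}+\sum_i V_i^{[\mu_i]}. \tag{3}$$
While some set $I$ of dynamic laws satisfies
$$\dim\Big(\sum_{i\in I}s^{\mu_i+1}V_i\ \Big|\ W\Big)<|I|, \tag{4}$$
increase $\mu_i$ by one for all $i\in I$ and update $W$. By Lemma 2 in the Appendix, this procedure stops with all $\mu_i\le 3n$.

The *datum* of a solution at time $t$ is the functional $\xi\in W^*$ given by $\xi(h)=h[x](t)$. It records the state, the parameters and finitely many derivatives. Let $F_{i,l}(\xi,\alpha)$ be the expression that the chain rule gives for $(d/dt)^l\big(w_i-f_i(v_i)\big)$.

Let $X\subseteq W^*$ be the open set on which $\xi(v_i)\in\Omega_i$ for all laws and $\xi(sv_i)\ne0$ for all dynamic laws. Define
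$$\mathbb L_\alpha=\{\xi\in X:\ F_{i,l}(\xi,\alpha)=0\text{ for all }i\text{ and }l\le\mu_i\},\qquad 
\mathcal Z=\{(\xi,\alpha):\xi\in\mathbb L_\alpha\},$$
and put $d=\dim W-\sum_i(\mu_i+1)$.

**Proposition 2 (Consistent data).** *For a normal system, the following hold.*

1. *$\mathcal Z$ is a nonempty analytic manifold. At almost every $(\xi,\alpha)\in\mathcal Z$, the projection to $\alpha$ is a submersion and $\xi$ is the datum of a solution.*
2. *For almost every $\alpha$, the set $\mathbb L_\alpha$ is empty or a manifold of dimension $d$. Moreover, at an open dense set of times, the datum of any solution lies in $\mathbb L_\alpha$ or in one of finitely many manifolds of dimension less than $d$.*

*Proof.* See the Appendix. ∎

**Definition 2.** A property holds *generically* if there is a null set $\mathcal N\subset\mathcal Z$ such that it holds for every $\alpha$ and every solution whose datum $\xi$ at $t_0$ satisfies $(\xi,\alpha)\in\mathcal Z\setminus\mathcal N$.

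By Proposition 2 and the theorems of Sard and Fubini, this means that the property holds for almost every $\alpha$ and almost every datum in $\mathbb L_\alpha$. The set $\mathbb L_\alpha$ is nonempty for a nonempty open set of $\alpha$.

## 3 Identifiability of Descriptor Systems

Let $x$ be a solution of (1). A *competitor* is a solution $x'$ of the same system with $Cx'=Cx$ near $t_0$. Its initial state, parameters and unmeasured inputs are unrestricted, and it need not be generic.

**Definition 3.** Along the solution $x$, a variable $h\in W_0$ is

- *globally identifiable* if every competitor satisfies $h[x']=h[x]$ near $t_0$;
- *locally identifiable* if this holds for every competitor with $x'(t_0)$ in some neighborhood of $x(t_0)$;
- *unidentifiable* if there is a smooth family of competitors $x^\varepsilon$, on a common interval around $t_0$, with $x^0=x$ and $\partial_\varepsilon h[x^\varepsilon](t_0)\neq0$ at $\varepsilon=0$.

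The definition covers identifiability of parameters, observability of states and reconstruction of inputs.

### 3.1 Identifiability test

The test enlarges a submodule $N$ of known signals, starting from $N=Y$. To *resolve* a set $I$ of laws is to replace $N$ by $N+\langle V_I\rangle$.

1. Resolve the smallest set $I_1$ of dynamic laws that minimizes $\operatorname{rk}(V_I\mid Y)-|I|$. Call the result $N_1$.
2. Resolve the smallest set $I_2$ of static laws that minimizes $\dim(V_I\mid N_1)-|I|$. Call the result $N_2$.
3. While an unresolved law has $U_i\subseteq N$, resolve it. Call the result $N_G$.
4. While a nonempty set $I$ of unresolved laws has $\dim(V_I\mid N)=|I|$, resolve it. Call the result $N_L$.

The functions in Steps 1 and 2 are submodular. Each therefore has a unique smallest minimizer, which may be empty.

**Theorem 1 (Identifiability of DAEs with generic laws).** *Let system (1) be normal, with laws of the form (2), and let $h\in W_0$.*

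1. *If $h\in N_G$, then $h$ is generically globally identifiable.*
2. *If $h\in N_L\setminus N_G$, then $h$ is generically locally identifiable, and there is a nonempty open subset of $\mathcal Z$ on which it is not globally identifiable.*
3. *If $h\notin N_L$, then $h$ is generically unidentifiable.*

*If $h$ and the matrices and linear forms in (1) are rational, the case that applies can be found in deterministic polynomial time.*

*Proof.* See the Appendix. ∎

The three conclusions exclude one another. Hence $h\in N_G$ is necessary and sufficient for generic global identifiability, and $h\in N_L$ is necessary and sufficient for generic local identifiability. The verdict depends neither on the nominal laws $f_i^0$ nor on the choices made in Steps 3 and 4.

**Remark 1.** Step 1 expresses the benefit of nonlinearity. One surplus dynamic law yields a new condition at every differentiation, so it determines any finite number of unknown constants entering the laws of $I_1$. A static law yields only one condition. This is why Steps 1 and 2 use different counts.

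**Remark 2.** Many models are affine in their constant parameters. Theorem 1, except for the open-set assertion in statement 2, remains true when the $p_i$ are required to be affine in those parameters and of degree at most $D$ in their other arguments. This is verified at the end of the Appendix.

### 3.2 Relation to special cases

In this subsection and the next section, all verdicts are generic in the sense of Definition 2.

**Corollary 1 (Local and global identifiability of parameters).** *Suppose that (1) is normal and has no static law. A constant parameter is globally identifiable if it lies in $N_1$, and unidentifiable otherwise.*

*Proof.* Here $N_2=N_1$, and $N_L/N_1$ is a free module by Lemma 6 in the Appendix. An element $\theta\in N_L$ with $s\theta=0$ therefore lies in $N_1$. ∎

**Sparse DAEs.** Let $z_1,\dots,z_r$ be functions of time, some of them measured, and let $\theta_1,\dots,\theta_p$ be constants. Consider $m$ equations of the form $0=f_i(\cdot)$ or $z_j^{(l)}=f_i(\cdot)$. The arguments of each $f_i$ are prescribed symbols among the $z_j^{(l)}$ and the $\theta_k$. The *overdetermined part* [11] is the smallest set of equations that maximizes the number of equations minus the number of unmeasured functions occurring in them.

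**Corollary 2 (Identifiability of sparse DAEs).** *Suppose that any $k\ge1$ of the equations involve at least $k$ of the functions $z_j$ and more than $k$ of the symbols $z_j^{(l)}$. A parameter is globally identifiable if it occurs in the overdetermined part, and unidentifiable otherwise.*

*Suppose further that $z_i$ occurs in equation $i$ for $i\le m$, and that $z_{m+1},\dots,z_r$ are known inputs. On $\{1,\dots,m\}$, draw an edge $j\to i$ when $z_j$ occurs, at any order, in equation $i$. Then the overdetermined part consists of the nodes with a path, possibly of length zero, to a measured node.*

*Proof.* The module $M$ is the direct sum of the free module on the $z_j$ and the lines $\mathbb R\theta_k$. The hypotheses are (N1) and (N2), and no law is static. The number of unmeasured functions in a set $I$ of equations is $\operatorname{rk}(V_I\mid Y)$, so $I_1$ is the overdetermined part. A parameter lies in $N_1$ exactly when it occurs in $I_1$, and Corollary 1 applies.

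For the second claim, let $S$ be the set of measured nodes, and let $\Gamma(I)\supseteq I$ be the set of nodes occurring in $I$. Then
$$\operatorname{rk}(V_I\mid Y)-|I|=|\Gamma(I)\setminus I|-|\Gamma(I)\cap S|\ge-|S| .$$
Equality holds exactly when $\Gamma(I)=I\supseteq S$. The smallest such $I$ is the set of ancestors of $S$. ∎

**Corollary 3 (Number of sensors).** *Suppose that (1) is normal, that it has $m\ge1$ laws, none static, and that the $V_i$ generate $M$. Let $q=\operatorname{rk}W_0-m$ be the number of free inputs. For almost every $C$ with $q+1$ rows, all variables are globally identifiable. If $C$ has fewer than $q$ rows, some variable is unidentifiable.*

*Proof.* For almost every $C$ with $q+1$ rows, $\operatorname{rk}(V_I\mid Y)=\min\{\operatorname{rk}V_I,\,m-1\}$ for all $I$. By (N1), the function in Step 1 is negative only on the full set of laws. Hence $N_1=M$. Conversely, each step raises the rank of $N$ by at most the number of laws it resolves. With fewer than $q$ rows, $N_L$ has rank less than $q+m$ and cannot contain $W_0$. ∎

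**Time-dependent parameters.** Replace a row $\dot\theta=0$ by $\dot\theta=g$, where $g$ is a new variable. The drift is *known* if $g$ is added to the outputs, and *unknown* otherwise.

**Corollary 4 (Effect of drift).** *Suppose that the original system is normal and has no static law. A known drift leaves the verdict of every original variable unchanged. An unknown drift can only preserve or weaken it.*

*Proof.* The new module $M'$ satisfies $M'/\langle g\rangle=M$. The quantities in (N1) and (N2) therefore do not decrease, and the new system is normal without static laws. For a known drift, $M'/Y'=M/Y$, so the test runs identically. An unknown drift gives the same equations with one output fewer, and hence at least as many competitors. ∎

Thus drift can promote identifiability only in the presence of static laws, and there it sometimes does. In $y=f(\theta_1,\theta_2,\theta_3)$ with constant parameters, all three are unidentifiable. If $\theta_1$ has a known drift, the law is dynamic and $\operatorname{rk}(V_1\mid Y)=0$, so all three become globally identifiable.

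## 4 Examples

### 4.1 Chemical reactor

After a translation that removes the known feed constants, the reactor of [1] reads
$$\dot x_1=-k_1x_1-x_3,\qquad \dot x_2=-(k_1+k_3)x_2+k_2x_3+k_3\theta,\qquad x_3=f(x_1,x_2).$$
The variables $x_1,x_2,x_3,\theta$ represent the concentration, temperature, reaction rate and coolant temperature. The $k_i$ are known positive constants, and $f$ is a generic perturbation of the Arrhenius law.

If $\theta$ is constant, then $M$ has rank one, and measuring any one $x_j$ gives $\operatorname{rk}(V_1\mid Y)=0$. Step 1 then resolves the law.

If $\theta$ has an unknown drift, then $M$ is free on $x_1,x_2$. With one of these sensors, Steps 1–3 resolve nothing. Step 4 applies for $y=x_1$, where $\dim(V_1\mid Y)=1$. For the other two sensors this dimension is two. The verdicts on $\theta$ are as follows.

| Sensor | Constant, or known drift | Unknown drift |
|---|---|---|
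| concentration $x_1$ | globally identifiable | locally identifiable |
| temperature $x_2$ | globally identifiable | unidentifiable |
| rate $x_3$ | globally identifiable | unidentifiable |

The numerical study in [1] favors the temperature sensor for a constant coolant temperature. Under an unknown drift, only the concentration sensor still works. The table concerns exact identifiability and says nothing about numerical conditioning.

### 4.2 Rigidly linked masses

Two unit masses on nonlinear springs, joined by a rigid link and driven by a force $u$, obey the index-3 system
$$\ddot z_1=f_1(z_1,\theta_1)+\lambda,\qquad \ddot z_2=f_2(z_2,\theta_2)-\lambda+u,\qquad 0=z_1-z_2 .$$
The table lists the function of Step 1 on the sets $\{1\}$, $\{2\}$ and $\{1,2\}$.

| Outputs | Values | $I_1$ | Globally identifiable parameters |
|---|---|---|---|
| $\lambda,\ u$ | $0,\ 0,\ -1$ | $\{1,2\}$ | $\theta_1,\theta_2$ |
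| $\lambda$ | $0,\ 1,\ 0$ | $\emptyset$ | none |
| $\lambda,\ \ddot z_1$ | $-1,\ 0,\ -1$ | $\{1\}$ | $\theta_1$ |

By Corollary 1, the remaining parameters are unidentifiable. The last row shows why Step 1 must take the smallest minimizer.

### 4.3 Exact cancellation

Consider
$$\dot z=f(z,\theta),\qquad \dot x_1=-x_1+z,\qquad \dot x_2=-kx_2+z,\qquad y=x_1-x_2,$$
with $k>0$ known. In $M$ we have $(s+1)(s+k)y=(k-1)z$. Hence $\operatorname{rk}(V_1\mid Y)$ is zero for $k\ne1$ and one for $k=1$. The constant $\theta$ is globally identifiable in the first case and unidentifiable in the second, although the incidence graph is the same.

## 5 Conclusion

For DAEs with exact linear equations and independent generic laws, two dimension counts decide local and global identifiability. Within this class, Theorem 1 answers the questions of [1] on model structure, sensors and time-dependent parameters.

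The class has limits. A particular model can lie in the exceptional null set, for instance through a scaling symmetry or because several laws share one function. The tests of [1–5] remain the tools for such models. Unidentifiability is established on a short time interval, and we have not examined what a long record passing through a singular point may add. Extending the test to shared laws and to exact nonlinear constraints remains open.

## Appendix: Proofs

We use three standard tools.

**(R) Rado's theorem** [20]. Finite subsets $B_1,\dots,B_m$ of a vector space have linearly independent representatives if and only if any $k$ of them together span a space of dimension at least $k$.

**(I) Interpolation.** Suppose that $\xi(sv_i)\ne0$ or $k=0$, and that $k\le D$. Then the affine map $p_i\mapsto(F_{i,l}(\xi,\alpha))_{l\le k}$ is onto. Indeed, the powers of a moving argument, centered at its current value, give a triangular system.

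A $k$-jet and a $k'$-jet at two distinct points can be prescribed simultaneously when $k+k'<D$. To adjust the first jet alone, multiply a polynomial of degree at most $k$ by $\ell^{k'+1}$, where $\ell$ is affine and vanishes at the second point but not at the first. The second jet is treated in the same way. Consequently, two maps of the above kind are jointly onto when $\xi(v_i)\neq\xi'(v_i)$ and $k+k'<D$.

**(S) Dimension count.** Suppose that $k$ smooth equations in $(\zeta,\alpha)$ are affine in $\alpha$ and jointly onto for each $\zeta$. Their zero set is a manifold of codimension $k$. If $\zeta$ ranges over a manifold of dimension $b$, Sard's theorem shows that, for almost every $\alpha$, the solutions $\zeta$ form a possibly empty manifold of dimension $b-k$. It is empty if $b<k$.

Call a family of laws *free* if it satisfies (N1) and (N3). Apply (R) over $\mathbb R(s)$ to its dynamic laws and over $\mathbb R$ to its static laws. Since $s$ annihilates the static spaces, a family is free exactly when there are $e_i\in V_i$ such that
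$$s^le_i\ \ (i\text{ dynamic},\ l\ge0),\qquad e_i\ \ (i\text{ static}) \tag{5}$$
are linearly independent over $\mathbb R$. We call $(e_i)$ a *free transversal*. A free family is *strict* if $\dim V_I>|I|$ for every nonempty set $I$ of its laws.

These notions also apply modulo a submodule $N$. Every $N$ used below is generated by rows of degree at most one. Thus $M/N$ is again the signal module of a system (1a) in $n$ variables.

**Lemma 1.** *For a subspace $V\subseteq W_0$ and $k\ge0$,*
$$(k+1)\operatorname{rk}V\le\dim V^{[k]}\le k\operatorname{rk}V+n .$$

*Proof.* The lower bound follows by choosing $\operatorname{rk}V$ independent elements of $V$. Let $\rho=\operatorname{rk}W_0$. The pencil $sE-A$ has $n-\rho$ rows that are independent over $\mathbb R[s]$. Their multiples by $1,\dots,s^{k-1}$ are independent relations among the $n(k+1)$ generators of $W_0^{[k]}$. Hence $\dim W_0^{[k]}\le n+k\rho$. Now choose $\rho-\operatorname{rk}V$ elements of $W_0$ that are $\mathbb R[s]$-independent modulo $\langle V\rangle$. They give
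$$\dim V^{[k]}+(k+1)(\rho-\operatorname{rk}V)\le n+k\rho,$$
which implies the upper bound. ∎

**Lemma 2.** *For a free family and any $\sigma\ge0$, the procedure (3)–(4) stops with all $\mu_i\le\sigma+n$.*

*Proof.* Suppose that there are $m'$ dynamic laws, and put $\gamma=\dim W-\sum_{i\text{ dynamic}}(\mu_i+1)$. By (4), each round lowers $\gamma$. Initially $\gamma\le n+\sigma\rho-(\sigma+1)m'$ by Lemma 1. Extend the dynamic part of a free transversal by $\rho-m'$ elements of $W_0$ to an $\mathbb R[s]$-independent set. This shows that $\gamma\ge(\sigma+1)(\rho-m')$ at all times. There are therefore at most $n-\rho$ rounds. ∎

For row vectors $a=(a_i^{(l)})_{l\le\mu_i}$, called *slopes*, define
$$e_{i,l}(a)=s^lw_i-\sum_{j=0}^l\binom lj a_i^{(j)}s^{l-j}v_i . \tag{6}$$
The slopes *at* $(\xi,\alpha)$ are $a_i^{(j)}=(d/dt)^j\nabla f_i(v_i)$, evaluated by the chain rule. For these slopes, $e_{i,l}(a)$ is the differential of $F_{i,l}$ with respect to $\xi$.

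For orders produced by (3)–(4), call $a$ *regular* if two conditions hold:

- the $e_{i,l}(a)$ with $l\le\mu_i$ are linearly independent;
- the *leading terms* $s^{\mu_i+1}e_{i,0}(a)$ of the dynamic laws are linearly independent modulo $W$.

**Lemma 3.**

1. *For a free family, all slopes outside a proper algebraic set are regular.*
2. *For a strict family, a nonempty set $I$, and integers $k_i\ge0$ that vanish for static laws,*
$$\dim\sum_{i\in I}V_i^{[k_i]}>\sum_{i\in I}(k_i+1). \tag{7}$$
3. *Fix a strict family, any orders $\mu_i$ that vanish for static laws, and $h\neq0$. For $a$ outside a proper algebraic set, $h$ is not in the span of the $e_{i,l}(a)$ with $l\le\mu_i$.*

*In statements 2 and 3, the $w_i$ and the components of the $v_i$ may be arbitrary elements of any $\mathbb R[s]$-module.*

*Proof.* 1. Consider two conditions on $(e_i)\in\prod V_i$: independence of the $s^le_i$ with $l\le\mu_i$, and independence modulo $W$ of the dynamic $s^{\mu_i+1}e_i$. The first can be met by (5). The second can be met by (R), because no set satisfies (4). Both are Zariski open and invariant under scaling each $e_i$. The multiples of the elements $w_i-a_i^{(0)}v_i$ are dense in $V_i$. Hence some $a$ with $a_i^{(j)}=0$ for $j\ge1$ is regular, and regularity is a Zariski open condition.

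2. Let $(e_i)$ be a free transversal. If (7) fails, the $s^le_i$ with $i\in I$ and $l\le k_i$ form a basis of the space on its left. Put $L=\max k_i$. The case $L=0$ contradicts strictness, so let $L\ge1$. Let $J$ consist of the static laws of $I$ and the laws with $k_i=L$.

Take $v\in V_J$ and write $v=\sum_{j\in I}q_j(s)e_j$ with $\deg q_j\le k_j$. The element $s^Lv$ lies in the same space. By (5), $\deg q_j+L\le k_j$ for every dynamic $j$ with $q_j\neq0$. Thus each nonzero $q_j$ is constant and has $j\in J$. It follows that $\dim V_J\le|J|$, a contradiction.

3. Suppose that $h=\sum\lambda_{i,l}e_{i,l}(a)$. Let $I\ne\emptyset$ be the set of laws that occur, and let $k_i$ be the largest $l$ with $\lambda_{i,l}\neq0$. There are finitely many types $(I,k)$, so fix one. Put $U=\sum_IU_i^{[k_i]}$ and $V=\sum_IV_i^{[k_i]}$.

The vector $\lambda$ must satisfy $\sum\lambda_{i,l}s^lw_i\equiv h$ modulo $U$. If this is solvable, it has codimension $\dim V-\dim U$. For fixed $\lambda$, the coefficient of $s^{k_i-j}v_i$ in $\sum_l\lambda_{i,l}e_{i,l}(a)$ is $-\lambda_{i,k_i}\binom{k_i}{j}a_i^{(j)}$ plus terms in lower slopes. The linear part of the map $a\mapsto\sum\lambda_{i,l}e_{i,l}(a)$ is therefore onto $U$, and the condition on $a$ has codimension $\dim U$.

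The pairs $(\lambda,a)$ thus form a semialgebraic set of dimension at most
$$\dim\{a\}+\sum_{i\in I}(k_i+1)-\dim V .$$
By (7), this is less than $\dim\{a\}$. Its projection lies in a proper algebraic set. ∎

**Lemma 4.** *Let $N$ be generated by elements of $W_0$, and let $R$ be a family of laws that is free modulo $N$. Let $\nu_i$ and $\bar W$ be the orders and the space produced for $R$ by (3)–(4) in $M/N$, for any $\sigma$. Let $x$ solve (1a), and write $\xi(t)(h)=h[x](t)$. Suppose that $\eta_0\in\bar W^*$ satisfies*
$$F_{i,l}(\xi(t_0)+\eta_0,\alpha)=0\qquad(i\in R,\ l\le\nu_i), \tag{8}$$
*and that the slopes at this point are regular in $M/N$.*

*Then (1a) has a solution $\delta$ near $t_0$, annihilated by $N$ and with datum $\eta_0$, such that $x+\delta$ obeys the laws in $R$. Locally, $\delta$ depends smoothly on $\eta_0$. It is zero if $\eta_0=0$ and $x$ obeys these laws.*

*Proof.* Complete the leading terms by elements $u_j$ to a basis of $\bar W^{[1]}$ modulo $\bar W$. For $(t,\eta)$ near $(t_0,\eta_0)$, there is a unique extension $\hat\eta$ of $\eta$ to $\bar W^{[1]}$ such that
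$$\hat\eta(u_j)=0,\qquad F_{i,\nu_i+1}(\xi(t)+\hat\eta,\alpha)=0\quad(i\in R\text{ dynamic}).$$
Indeed, the last equation prescribes the value of $\hat\eta$ on the $i$th leading term as a smooth function of $(t,\eta)$. Solve the ODE
$$\dot\eta(h)=\hat\eta(sh)\quad(h\in\bar W),\qquad \eta(t_0)=\eta_0,$$
and let $\delta(t)$ list the values of $\eta(t)$ on the $n$ coordinate signals.

If a row $r_0+sr_1$ is zero in $M/N$, then $r_0\delta+r_1\dot\delta=\hat\eta(r_0+sr_1)=0$. So $\delta$ solves (1a) and is annihilated by $N$. The space $\bar W$ is spanned by chains $h,sh,\dots,s^lh$ with $h\in W_0$. Induction along these chains gives $\hat\eta(t)(h)=h[\delta](t)$ on $\bar W^{[1]}$.

Along $x+\delta$, the residual of a dynamic law in $R$ therefore has zero derivative of order $\nu_i+1$. The residual of a static law is constant. By (8), all residuals vanish. The last two assertions follow from smooth dependence and uniqueness for ODEs. ∎

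The slopes along a solution are not arbitrary, because $\dot w_i=a_i^{(0)}\dot v_i$. The next lemma shows that they are nevertheless generic. By (I), $\mathcal Z$ is an analytic bundle of affine spaces $\mathcal Z_\xi$ over $X$.

**Lemma 5.** *For a normal system, a nonzero polynomial $Q$ in the slopes vanishes only on a null subset of $\mathcal Z$.*

*Proof.* For $\xi\in W^*$, define the affine space
$$\mathcal B_\xi=\{a:\ \xi(s\,e_{i,l}(a))=0\text{ for all dynamic }i\text{ and }l<\mu_i\}.$$
We first show that, for $\xi\in X$, every $a\in\mathcal B_\xi$ occurs at a point of $\mathcal Z_\xi$. For a static law, prescribe the value and gradient of $f_i$. For a dynamic law, take curves $v(t)$ and $a(t)$ with the given $\mu_i$-jets at $t=0$, and put
$$w(t)=\xi(w_i)+\int_0^ta\dot v .$$
The equations of $\mathcal B_\xi$ say that $w^{(l)}(0)=\xi(s^lw_i)$ for $l\le\mu_i$. Since $\dot v(0)\ne0$, there is a smooth function $\tau$ near $v(0)$ with $\tau(v(t))=t$. Define
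$$f(z)=w(\tau(z))+a(\tau(z))\big(z-v(\tau(z))\big).$$
Then $f(v(t))=w(t)$ and $\nabla f(v(t))=a(t)$. Choose $p_i$ so that $f_i$ has the same $(\mu_i+1)$-jet as $f$ at $v(0)$.

The slopes are affine in $\alpha$. By Fubini's theorem, it now suffices to show that $Q\not\equiv0$ on $\mathcal B_\xi$ for almost every $\xi$.

By (N2), each dynamic law has an argument $g_i$ with $sg_i\ne0$. Where all $\xi(sg_i)\ne0$, the equations of $\mathcal B_\xi$ can be solved recursively for the $g_i$-components of $a_i^{(0)},\dots,a_i^{(\mu_i-1)}$. This turns $Q$ into a rational function of $\xi$ and the other components.

The family $(sw_i,sv_i)$, indexed by the dynamic laws, is strict by (N1) and (N2). Apply Lemma 3.3 to it with orders $\mu_i-1$. We obtain $a$ with $Q(a)\ne0$ such that no $sg_i$ lies in the span of the $s\,e_{j,l}(a)$ with $l<\mu_j$. Some $\xi\in W^*$ annihilates this span but none of the $sg_i$. The rational function is therefore nonzero, as required. ∎

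**Lemma 6.** *After Step 2 and after each later resolution, the unresolved laws are free modulo $N$. At the end they are strict modulo $N_L$. If there is no static law, then $N_L/N_2$ is a free module.*

*Proof.* Comparing the minimizer $I_1$ with $I_1\cup I$ gives $\operatorname{rk}(V_I\mid N_1)\ge|I|$ for every set $I$ of unresolved dynamic laws. In the same way, $\dim(V_I\mid N_2)\ge|I|$ for unresolved static laws. Step 2 adds only torsion elements, so it changes no rank. We may thus fix a free transversal $(e_i)$ modulo $N_2$.

If $\dim(V_I\mid N)=|I|$, the $e_i$ with $i\in I$ span $V_I$ modulo $N$. Resolving $I$ adds exactly the span of the corresponding elements in (5), and the other elements remain independent. Step 3 is a special case, since $U_i\subseteq N$ and freeness give $\dim(V_i\mid N)=1$. This proves the first and last assertions. Freeness gives $\dim(V_I\mid N_L)\ge|I|$ for every set of unresolved laws, and the stopping rule excludes equality for nonempty sets. ∎

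**PROOF OF PROPOSITION 1.** Suppose that (N1) or (N2) fails, and let $I$ be an inclusion-minimal set violating that condition. We claim that, for almost every $\alpha$, the signals in $V_I$ are constant along every solution.

At an open dense set of times, $I$ splits into a set $J$ of laws with $v_i$, and hence $w_i$, locally constant, and a set $P$ of laws with $\dot v_i\ne0$. By continuity, it suffices to exclude $P\ne\emptyset$. Let $\beta(t)\in V_P^*$ list the values of the signals in $V_P$.

If $I$ violates (N1), minimality gives
$$\operatorname{rk}(V_P\mid\langle sV_J\rangle)=\operatorname{rk}V_I-\operatorname{rk}V_J\le|P|-1 .$$
By Lemma 1, the $n$-jet of $\beta$ lies in a fixed space of dimension at most $n(|P|-1)+n=n|P|$.

If $I$ violates (N2), then $\dot\beta$ lies locally in a fixed space of dimension $\dim sV_I-\dim sV_J\le|P|$. Fix a basis of that space, and reparametrize $\beta$ so that one coordinate of its velocity is identically one. The laws in $P$ still hold along the new curve, and their arguments still move. Its $n$-jet lies in one of finitely many affine spaces of dimension at most $n+n(|P|-1)=n|P|$.

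In both cases the jet satisfies the $(n+1)|P|$ equations $F_{i,l}=0$ with $i\in P$ and $l\le n$. By (I) and (S), this is possible only for a null set of $\alpha$. The claim follows.

Append $sV_I=0$ and repeat. The laws in $I$ become static, so (N1) and (N2) hold after at most $m$ rounds. If (N3) then fails, (S) shows that there is no solution for almost every $\alpha$. If the domain condition in Definition 1 fails, there is no solution either.

It remains to bound the running time. Each rank is a difference of ranks of matrix pencils. Each dimension needed is found by testing rows $r$ of degree at most one for a representation $r=q(s)(sE-A)$, with the current pencil. If such a $q$ exists, one exists of degree at most $n+1$, as is seen on each block of the Kronecker form. Both counts therefore reduce to rational linear algebra of polynomial size.

Submodular functions can be minimized in deterministic polynomial time [21], also with elements forced into or out of the set. This finds a nonempty violating set inside any given set, if there is one. Successive deletions then find a minimal one. ∎

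**PROOF OF PROPOSITION 2.** By (N2), the conditions $\xi(sv_i)\ne0$ hold on a dense open set. With the domain condition, this gives $X\neq\emptyset$, so the bundle $\mathcal Z$ is nonempty.

By Lemmas 3.1 and 5, the slopes are regular at almost every point of $\mathcal Z$. At such a point, the $F_{i,l}$ have independent differentials in $\xi$, so the projection to $\alpha$ is a submersion. Lemma 4, with $N=0$ and $x=0$, gives a solution with datum $\xi$. The assertion on the dimension of $\mathbb L_\alpha$ follows from (S).

Along any solution, at an open dense set of times, each dynamic law has either $\dot v_i\neq0$ or $v_i$ locally constant. Let $J$ be the set of laws of the second kind. If $J=\emptyset$, the datum lies in $\mathbb L_\alpha$. Otherwise it annihilates $\sum_J(sV_i)^{[\mu_i-1]}$. By (7), applied to the strict family $(sw_i,sv_i)$, this space has dimension greater than $\sum_J\mu_i$.

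The datum also satisfies $F_{i,0}=0$ for $i\in J$, and $F_{i,l}=0$ for $i\notin J$ and $l\le\mu_i$. By (I) and (S), for almost every $\alpha$ it lies in a manifold of dimension less than
$$\dim W-\sum_{i\in J}\mu_i-|J|-\sum_{i\notin J}(\mu_i+1)=d. \qquad ∎$$

**PROOF OF THEOREM 1.**

*Global identifiability on $N_1$.* Let $x$ have a datum in $\mathbb L_\alpha$ at $t_0$, and let $x'$ be any competitor. Primes denote quantities evaluated on $x'$. At an open dense set of times, $I_1$ splits into three sets:

- $I_0$, where $v_i'=v_i$ locally, and hence $w_i'=w_i$ locally;
- $J$, where $v_i'\ne v_i$ and both $v_i'$ and $w_i'$ are locally constant;
- $P$, where $v_i'\ne v_i$ and $\dot v_i'\ne0$.

Put $N_0=Y+\langle V_{I_0}\rangle$. Fix a partition with $I_0\neq I_1$. We show that it can occur at times accumulating at $t_0$ only if $(\xi(t_0),\alpha)$ lies in a null set that does not depend on $x'$.

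Suppose first that $P\ne\emptyset$. Since $I_1$ is the smallest minimizer and $I_0\cup J$ is a proper subset of it,
$$r:=\operatorname{rk}(V_P\mid N_0+\langle sV_J\rangle)=\operatorname{rk}(V_{I_1}\mid Y)-\operatorname{rk}(V_{I_0\cup J}\mid Y)\le|P|-1 .$$
Near such a time, the pair $(x,x')$ solves a first-order linear system in $2n$ variables. Its equations say that both members solve (1a), that they agree on $N_0$, and that $sV_J$ annihilates $x'$.

In the signal module of this system, let $\widetilde W_0$ be the span of the unprimed coordinates and $V_P'$ the primed copy of $V_P$. The quotient by $\langle\widetilde W_0\rangle$ is $M/(N_0+\langle sV_J\rangle)$. Hence $\operatorname{rk}(\widetilde W_0+V_P')=\operatorname{rk}\widetilde W_0+r$. Lemma 1, with $2n$ variables and $\sigma=2n$, gives
$$\dim(\widetilde W_0+V_P')^{[\sigma]}-\dim\widetilde W_0^{[\sigma]}\le\sigma r+2n\le\sigma|P| . \tag{9}$$

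Let $\xi'\in(V_P^{[\sigma]})^*$ list the values of these signals on $x'$. The datum $\xi$ includes the values on $W_0^{[\sigma]}$. So, by (9), the pair $(\xi,\xi')$ lies in a fixed linear space $\Lambda$ of dimension at most $\dim W+\sigma|P|$.

Inside the analytic manifold $\mathcal Z\times\{\xi':\xi'(v_i)\in\Omega_i\text{ for }i\in P\}$, let $\mathcal E$ be the set on which $(\xi,\xi')\in\Lambda$ and
$$\xi'(v_i)\ne\xi(v_i),\qquad \xi'(sv_i)\ne0,\qquad F_{i,l}(\xi',\alpha)=0\qquad(i\in P,\ l\le\sigma).$$
Since $\mu_i+\sigma\le5n<D$, tool (I) shows that these $(\sigma+1)|P|$ equations and the equations of $\mathcal Z$ are jointly onto in $\alpha$. Hence $\dim\mathcal E\le\dim\mathcal Z-|P|$.

The set $\mathcal E$ is semianalytic. The closure of a semianalytic set of dimension $k$ is a countable union of submanifolds of dimension at most $k$ [22]. The projection of $\overline{\mathcal E}$ to $\mathcal Z$ is therefore null. If the partition occurs at times accumulating at $t_0$, this projection contains $(\xi(t_0),\alpha)$.

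Suppose next that $P=\emptyset$ and $J\ne\emptyset$. Minimality of $I_1$ gives $\operatorname{rk}(V_J\mid N_0)\le|J|-1$. The space $(sV_J)^{[\sigma-1]}\subseteq V_J^{[\sigma]}\subseteq W$ has dimension at least $\sigma|J|$, by (N1). By Lemma 1, its image in $M/N_0$ has dimension at most $\sigma(|J|-1)+n<\sigma|J|$. We can therefore fix
$$0\neq g\in(sV_J)^{[\sigma-1]}\cap N_0 .$$
At the times in question, $g[x]=g[x']=0$. If they accumulate at $t_0$, then $\xi(t_0)(g)=0$, which defines a null subset of $\mathcal Z$.

There are finitely many partitions. Outside the resulting null set, $I_0=I_1$ at a dense set of times near $t_0$. By continuity, $x$ and $x'$ agree on $N_1$ near $t_0$.

*Global identifiability on $N_G$.* The arguments of static laws are constant. Let $P$ be the set of $i\in I_2$ with $v_i'\ne v_i$, and suppose that $P\ne\emptyset$. The two solutions agree on $N_1+V_{I_2\setminus P}$, and minimality of $I_2$ gives
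$$\dim(V_P\mid N_1+V_{I_2\setminus P})<|P| .$$
Their difference on $V_P$ thus lies in a fixed space of dimension less than $|P|$. By (I), the $|P|$ equations $w_i'=f_i(v_i')$ and the equations of $\mathcal Z$ are jointly onto in $\alpha$. So $(\xi,\alpha)$ again lies in a fixed null set.

Outside these null sets, the solutions agree on $N_2$. Equal arguments give equal values, so agreement passes through Step 3. This proves statement 1.

*Local identifiability on $N_L$.* Suppose that Step 4 resolves $I$ with current module $N$, and that $x'$ agrees with $x$ on $N$ near $t_0$. By Lemmas 6, 3.1 and 5, the elements $w_i-a_i^{(0)}v_i$ with $i\in I$ generically form a basis of $V_I$ modulo $N$.

If $x'(t_0)$ is close to $x(t_0)$, then for $t$ near $t_0$ the mean value formula gives
$$w_i'-w_i=\tilde a_i(t)\,(v_i'-v_i),$$
with $\tilde a_i(t)$ close to $a_i^{(0)}$. The functional $g\mapsto g[x'-x](t)$ then vanishes on $N$ and on a basis of $V_I$ modulo $N$. It therefore vanishes on $V_I$. Induction over the rounds of Step 4 proves the first part of statement 2.

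*Unidentifiability outside $N_L$.* Let $h\notin N_L$, and let $R$ be the set of laws left unresolved. It is strict modulo $N_L$ by Lemma 6. Run (3)–(4) for $R$ in $M/N_L$ with $\sigma=0$. This gives a space $\bar W$ and orders $\nu_i\le\min\{n,\mu_i\}$.

By Lemmas 3 and 5, the slopes are generically regular in $M/N_L$, and $h$ lies outside the span of the $e_{i,l}(a)$ with $i\in R$ and $l\le\nu_i$. Near zero, the solutions of (8) then form a manifold on which $\eta\mapsto\eta(h)$ has nonzero differential.

Take a curve through zero in this manifold along which $\eta(h)$ has nonzero derivative. Lemma 4 gives a smooth family $x+\delta^\varepsilon$ with $\delta^0=0$ that obeys (1a) and the laws in $R$. Since $N_L$ annihilates $\delta^\varepsilon$, the outputs are unchanged and the resolved laws still hold. This proves statement 3.

*Global ambiguity outside $N_G$.* Let $h\notin N_G$, and let $R$ be the set of laws unresolved after Step 3. It is free modulo $N_G$, and each $i\in R$ has an argument $g_i\notin N_G$. Run (3)–(4) for $R$ in $M/N_G$ with $\sigma=0$, obtaining $\bar W$ and $\nu_i\le\min\{n,\mu_i\}$.

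Adjoin to $M/N_G$ independent elements $c_i$ with $sc_i=0$, for $i\in R$, and replace $w_i$ by $w_i-c_i$. Ranks are unchanged. The space of a nonempty set $I\subseteq R$ now has dimension $|I|+\dim(U_I\mid N_G)>|I|$, so the new family is strict. The replacement does not alter the elements (6) with $l\ge1$.

Lemmas 3 and 5 therefore give a point $(\xi_0,\alpha_0)\in\mathcal Z$ with two properties in $M/N_G$. Its slopes are regular, and neither $h$ nor any $g_i$ lies in the span of the $e_{j,l}(a)$ with $j\in R$ and $1\le l\le\nu_j$. Near zero, the equations
$$F_{i,l}(\xi_0+\eta,\alpha_0)=0\qquad(i\in R,\ 1\le l\le\nu_i)$$
thus define a manifold in $\bar W^*$ that contains arbitrarily small $\eta_0$ with $\eta_0(h)\ne0$ and all $\eta_0(g_i)\ne0$. Choose $\eta_0$ so small that the slopes at $\xi_0+\eta_0$ remain regular. Put $b_i=F_{i,0}(\xi_0+\eta_0,\alpha_0)$.

For $i\in R$, the points $\xi_0(v_i)$ and $(\xi_0+\eta_0)(v_i)$ are distinct, and $\mu_i+n+1<D$. By (I), we can change $p_i$ so that $f_i$ keeps its $\mu_i$-jet at the first point and takes the $(n+1)$-jet of $f_i+b_i$ at the second. Call the new coefficient vector $\alpha_1$.

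Then $(\xi_0,\alpha_1)\in\mathcal Z$, and $\eta_0$ solves all of (8) with regular slopes. By the implicit function theorem, such a solution $\eta$, with $\eta(h)\neq0$, exists for every $(\xi,\alpha)\in\mathcal Z$ near $(\xi_0,\alpha_1)$. For any solution with such a datum, Lemma 4 gives a competitor with a different value of $h$ at $t_0$. This completes statement 2.

*Running time.* Ranks, dimensions and membership in $N$ are computed as in the proof of Proposition 1. An element belongs to the smallest minimizer exactly when excluding it raises the minimum. In Step 4, the submodular function $\dim(V_I\mid N)-|I|$ is nonnegative by Lemma 6, so a nonempty zero is found by forcing each element in turn. Steps 3 and 4 have at most $m$ rounds. The test therefore needs polynomially many submodular minimizations [21]. ∎

**PROOF OF REMARK 2.** Write $v_i=(z,\theta)$, where $\theta$ lists the constant parameters. The functions $F_{i,l}$ involve only derivatives of $f_i$ in $z$, so the one-point surjectivity in (I) is unchanged. Joint surjectivity also persists. If the two points differ in $z$, interpolate in $z$. If they differ in $\theta$, multiply by an affine function of $\theta$ that vanishes at only one of them.

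The slopes involve at most one derivative in $\theta$. In Lemma 5 it therefore suffices to match the jets in $z$ of $f$ and $\partial_\theta f$, which the restricted polynomials allow. The only other use of full jets is in the proof of global ambiguity. ∎
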